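\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Haar-Bayesian Pure-State Prediction with Projective Measurements: Optimal Depletion Profile and Sharp Logarithmic Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well one unmeasured copy of a Haar-random pure state in dimension \(d\) can be predicted when the \(n\) observed copies are read out by a single permutation-invariant observable, that is, by a projective measurement on the symmetric subspace. For every fixed \(d\ge2\), the optimal relative-entropy risk is asymptotic to \((d-1)\log^2n/(8n)\). This exceeds the optimum over all POVMs by the factor \(\frac18\log n\). For the losses in posterior overlap and estimation fidelity, the factor is \(\frac14\log n\). All three constants follow from one extremal statement. Define the depletion of a symmetric vector as the mean number of particles outside its most occupied mode. The depletion truncated at level \(T\), averaged over any orthonormal basis, is at least \(\frac{d-1}{4}\log T-o(\log n)\), and one basis attains this bound for all \(1\le T\le n\) simultaneously. The lower bound is a winding argument that assumes no symmetry of the basis. As a further consequence, the squared Hilbert--Schmidt distance from the spin-\(j\) matrices to the nearest commuting Hermitian triple is asymptotic to \(j^2\log j\).
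\end{abstract}

\section{Introduction}
Optimal measurements in quantum inference are usually POVMs, and their implementation uses Hilbert space beyond the support of the unknown states. For \(n\) bosons in \(d\) modes, or for one spin of size \(n/2\), the system contains no such space: it is the symmetric subspace itself. A unitary followed by an ideal readout then realizes a projective measurement on that subspace. The same class arises when one measures a permutation-invariant observable on \(n\) distinguishable copies of a pure state.

We study this class in the prediction problem of Hayashi, Dasgupta, and Warsi \cite{HDW}. They showed that an effect \(E\) with normalized one-particle marginal \(\rho_E\) gives the predictive state \((I+n\rho_E)/(n+d)\). Consequently, a measurement is optimal exactly when its effects are coherent almost everywhere, as for the standard measurements of pure-state estimation \cite{MP,H98}. For \(n\ge2\), no orthonormal basis consists of coherent vectors. The questions treated here are how much predictive accuracy orthogonality must cost, and how this cost is best distributed among the outcomes.

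The classical counterpart is the Balian--Low theorem \cite{Balian,Low}, which forbids well-localized orthonormal bases generated by a lattice of time--frequency shifts. Nitzan and Olsen \cite{NO} proved that the optimal spread of such a Gabor basis in finite dimension is logarithmic, with unmatched constants. Vortices of the Zak transform have recently been used to obtain a sharp theorem for periodic bases \cite{Zak}. The same obstruction produces the inverse-square tails of periodic Wannier bases in Landau levels and Chern bands \cite{RZE,MPPT,LDLK}. Periodicity is a real restriction: Bourgain \cite{Bourgain} constructed an orthonormal basis of \(L^2(\mathbb R)\) with uniformly bounded spreads.

For spins, Rudzi\'nski, Burchardt, and \.Zyczkowski \cite{RBZ} posed the problem of finding the most coherent orthonormal basis. They solved it in dimension three and gave numerical candidates in other small dimensions. An index also keeps the spin matrices away from commuting matrices in operator norm \cite{HL}. These results do not determine the prediction risk. Indeed, even knowing that the mean spread of a basis is logarithmic would not give the order of the relative-entropy risk. Entropy is concave, so a basis that placed its whole excess spread on a few useless outcomes would lose only a constant factor.

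The main contribution is a sharp description of how far such a redistribution can go. For a unit vector \(w\) with one-particle marginal \(\rho_w\), let \(\delta(w)=n(1-\|\rho_w\|)\). We prove that
\[
 \min_{\mathcal B}\frac1{|\mathcal B|}\sum_{w\in\mathcal B}\min\{\delta(w),T\}
 =\frac{d-1}{4}\log T+o(\log n),\qquad 1\le T\le n,
\]
where \(\mathcal B\) ranges over all orthonormal bases of the symmetric subspace. One basis serves for all \(T\). Integration over \(\log T\) then gives the optimal projective risk
\[
 R_n^{\mathrm{proj}}\sim\frac{d-1}{8}\,\frac{\log^2n}{n},
\]
whereas the optimum over POVMs is asymptotic to \((d-1)\log n/n\). A basis whose outcomes are all equally informative has asymptotically at least twice the optimal projective risk. We are not aware of an earlier determination of this profile or of the resulting constants.

Several ideas in the proof have known sources. The lower bound is a weighted, quantitative form of the winding-number argument for almost commuting unitaries \cite{EL}. The construction starts from a Gabor basis with one isotropic phase vortex, as in \cite{RZE,LDLK}, whose logarithmic energy is familiar from Ginzburg--Landau theory \cite{BBH}. Concentrating a topological obstruction on one vector per cell has a periodic precedent in \cite{CMM}. Near the boundary of the occupation simplex we use sequential sampling from a projection kernel \cite{HKPV}, which is related to the localization method of \cite{DLY}.

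Section~\ref{sec:model} formulates the problem and introduces the depletion profile. Section~\ref{sec:lower} proves the lower bound for arbitrary bases. Section~\ref{sec:lattice} develops localized bases on subsets of integer lattices. Section~\ref{sec:global} transfers them to the symmetric subspace and obtains the Bayes and minimax optima. The last section discusses the scope of the results.

\section{Projective Prediction on the Symmetric Subspace}
\label{sec:model}
The dimension \(d\ge2\) is fixed, \(m:=d-1\), and logarithms are natural. The operator, Hilbert--Schmidt, and trace norms are \(\|\cdot\|\), \(\|\cdot\|_2\), and \(\|\cdot\|_1\).

\begin{table}[t]
\centering
\caption{Notation for the projective prediction problem.}
\begin{tabular}{lll}
\toprule
Symbol & Object & Definition\\
\midrule
\(\mathcal K_n\), \(D_n\) & Observed space and its dimension & \(\operatorname{Sym}^n(\mathbb C^d)\), \(\binom{n+m}{m}\)\\
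\(\mu_w\) & Predictive state for outcome \(w\) & \((I+n\rho_w)/(n+d)\)\\
\(\delta(w)\) & Depletion & \(n(1-\|\rho_w\|)\)\\
\(\Delta_{\mathcal B}(T)\) & Depletion profile & Mean of \(\min\{\delta(w),T\}\) over \(\mathcal B\)\\
\(R\), \(\mathcal P\), \(F\) & Risk, posterior overlap, fidelity & Equation \eqref{eq:criteria}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Orthonormal bases and their risks}
A unit vector \(\phi\in\mathbb C^d\) is drawn from the Haar distribution and \(\phi^{\otimes n}\) is measured. A state \(\sigma\) is then announced, with loss \(D(\ket\phi\bra\phi\,\Vert\,\sigma)\). The Bayes choice is the posterior mean, and its conditional loss is its entropy \cite{TK,HDW}. By the arbitrary-effect identity of \cite{HDW}, the effect \(\ket w\bra w\) of a unit vector \(w\in\mathcal K_n\) has prior probability \(1/D_n\) and posterior mean
\begin{equation}
 \mu_w=\frac{I+n\rho_w}{n+d}.
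 \label{eq:posterior}
\end{equation}
For an orthonormal basis \(\mathcal B\), the Bayes risk, the posterior overlap, and the best mean fidelity of a pure estimate are therefore
\begin{equation}
 R(\mathcal B)=\frac1{D_n}\sum_{w\in\mathcal B}S(\mu_w),\qquad
 \mathcal P(\mathcal B)=\frac1{D_n}\sum_{w\in\mathcal B}\Tr\mu_w^2,\qquad
 F(\mathcal B)=\frac1{D_n}\sum_{w\in\mathcal B}\|\mu_w\|.
 \label{eq:criteria}
\end{equation}
Let \(R_n^{\mathrm{proj}}\) be the minimum of the first quantity, and let \(\mathcal P_n^{\mathrm{proj}}\) and \(F_n^{\mathrm{proj}}\) be the maxima of the other two. By concavity of entropy and convexity of norms, refining a measurement cannot worsen any criterion. These are thus the optima over all projective measurements on \(\mathcal K_n\), even if the measurement is chosen at random.

\subsection{Depletion and collective variances}
Define
\[
 \delta(w):=n(1-\|\rho_w\|)\in[0,n],\qquad
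 \Delta_{\mathcal B}(T):=\frac1{D_n}\sum_{w\in\mathcal B}\min\{\delta(w),T\}.
\]
For a \(d\times d\) matrix \(E\), let \(\widehat E\) be the sum of its actions on the \(n\) factors, restricted to \(\mathcal K_n\). Let \(\{E_a\}\) be a Hilbert--Schmidt orthonormal basis of the Hermitian matrices. Since \(\sum_aE_a^2=dI\) and \(\sum_aE_a\otimes E_a\) is the swap, we have \(\sum_a\widehat E_a^2=n(n+m)I\). Hence
\begin{equation}
 \sum_a\Var_w\widehat E_a=n(n+m)-n^2\Tr\rho_w^2\le n\bigl(m+2\delta(w)\bigr).
 \label{eq:variance}
\end{equation}

\section{Winding Bound for Arbitrary Bases}
\label{sec:lower}
We drive the system around a closed loop in two ways, once with collective observables and once with their diagonal parts in the given basis. The first evolution acquires a geometric phase, and the second does not. Each loop radius gives a lower bound on one part of the spectrum of the off-diagonal remainder.

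\subsection{Diagonal and off-diagonal parts}
In this subsection and the next, let \(\mathcal B\) and \(T\) satisfy
\begin{equation}
 \log^3n\le T\le n,\qquad \Delta_{\mathcal B}(T)\le m\log n,
 \label{eq:standing}
\end{equation}
and put \(\eta:=(\log n/T)^{1/2}\). Let \(\mathcal G:=\{w\in\mathcal B:\delta(w)\le T\}\), and let \(P\) project onto the span of \(\mathcal B\setminus\mathcal G\). Then \(\operatorname{rank}P\le mD_n\eta^2\).

Fix an integer \(\ell\ge1\), an orthonormal frame \(e_1,\dots,e_d\), and an index \(b\ge2\). Let \(N_i\) be the number operator of \(e_i\), and set
\begin{align*}
 E(\theta)&:=e^{\ii\theta}\ket{e_1}\bra{e_b}+e^{-\ii\theta}\ket{e_b}\bra{e_1},
 &X_\theta&:=\widehat{E(\theta)}/\sqrt{2n},\\
 Y_\theta&:=\sum_{w\in\mathcal G}\bra wX_\theta\ket w\,\ket w\bra w+PX_\theta P,
 &A_\theta&:=X_\theta-Y_\theta,\\
 \chi&:=\sum_{w\in\mathcal G}\bra{e_1}\rho_w\ket{e_1}^{\ell}\,\ket w\bra w,
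 &Z&:=(N_1-N_b)/n.
\end{align*}
The weight \(\chi\) commutes with every \(Y_\theta\), and \(\Tr\chi^2A_\theta=0\). Moreover, \(PA_\theta P=0\) and \(\|A_\theta w\|^2=\Var_wX_\theta\) for \(w\in\mathcal G\). Equation \eqref{eq:variance} gives
\begin{align}
 \|A_\theta\|_2^2&\le2\sum_{w\in\mathcal G}\Var_wX_\theta\le CD_n\log n,
 \label{eq:Abound}\\
 \|\chi-(N_1/n)^\ell\|_2^2&\le\frac{\ell^2}{n^2}\sum_{w\in\mathcal G}\Var_wN_1+\operatorname{rank}P\le CD_n\eta^2.
 \label{eq:chibound}
\end{align}
Constants in this section depend only on \(d\), \(\ell\), and the function \(g\) below.

\subsection{A weighted winding inequality}
\begin{lemma}[Spectral tail forced by one loop]
\label{lem:winding}
Let \(g\) be a smooth function from the unit circle to \([0,1]\), with mean \(\bar g\), that vanishes on a neighborhood of the closed lower half-circle. There is \(\sigma_0=\sigma_0(g)\ge1\) such that, for all \(\sigma\ge\sigma_0\),
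\[
 \int_0^{2\pi}\Tr\bigl[\chi^2(A_\theta-\sigma)_+\bigr]\frac{d\theta}{2\pi}
 \ge\frac{\bar g}{4\sigma}\Tr[\chi^2Z]-CD_n\bigl(\eta\sqrt{\log n}+\sigma\eta^2\bigr).
\]
\end{lemma}

\begin{proof}
Put \(r:=1/(2\sigma)\). Let \(U(\theta)\) and \(U_0(\theta)\) solve \(U'=\ii rX_\theta U\) and \(U_0'=\ii rY_\theta U_0\), starting from \(I\). Then \(V:=e^{-\ii\theta/2}U_0^\dagger U\) satisfies
\[
 V'=\ii HV,\qquad H:=rU_0^\dagger(A_\theta-\sigma)U_0.
\]
Define the smooth function \(\Phi(e^{\ii x}):=\int_0^x(g(e^{\ii y})-\bar g)\,dy\) on the circle. We evaluate the change of \(\Tr[\chi^2\Phi(V)]\) in two ways. Its initial value is zero.

For the final value, let \(J:=(N_1-N_b)/2\). Since \(X_\theta=e^{\ii\theta J}X_0e^{-\ii\theta J}\), we have \(U(\theta)=e^{\ii\theta J}e^{-\ii\theta(J-rX_0)}\). Here
\[
 J-rX_0=\sqrt{1+2r^2/n}\;J',
\]
where \(J'\) is obtained from \(J\) by an \(SU(2)\) rotation of the modes \(e_1,e_b\) through an angle \(O(r/\sqrt n)\). Both \(e^{2\pi\ii J}\) and \(e^{2\pi\ii J'}\) represent \(-I\in SU(2)\). Thus \(U(2\pi)=e^{-\ii\Theta}\), where
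\[
 \Theta:=2\pi\bigl(\sqrt{1+2r^2/n}-1\bigr)J',\qquad
 \|\Theta\|\le\pi r^2,\qquad\|\Theta-\pi r^2Z\|\le Cr^3/\sqrt n.
\]
Because \(\int_0^{2\pi}X_\theta\,d\theta=0\), the unitary \(U_0(2\pi)\) fixes every \(w\in\mathcal G\). Therefore \(\|V(2\pi)+e^{-\ii\Theta}\|_1\le2\operatorname{rank}P\). Expansion in a Fourier series shows that \(\Phi\) is Lipschitz on unitaries in trace norm. Also, \(\Phi(-e^{-\ii y})=\bar g(\pi+y)\) for small \(|y|\). For sufficiently large \(\sigma_0\), it follows that
\begin{equation}
 \Tr[\chi^2\Phi(V(2\pi))]=\pi\bar g\Tr\chi^2+\bar g\Tr[\chi^2\Theta]+O(D_n\eta^2).
 \label{eq:endpoint}
\end{equation}

We next differentiate. The bound \(\|[X_\theta,N_1/n]\|\le n^{-1/2}\) gives \(\|[U,N_1/n]\|\le Cn^{-1/2}\). Together with \eqref{eq:chibound}, this yields
\[
 \|[V,\chi]\|_2=\|[U,\chi]\|_2\le C\eta\sqrt{D_n}.
\]
For every integer \(p\ge1\),
\[
 \frac{d}{d\theta}\Tr[\chi^2V^p]=\ii\sum_{l=0}^{p-1}\Tr[HV^{p-l}\chi^2V^l].
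\]
The operator \(V^{p-l}\chi^2V^l-\chi V^p\chi\) has Hilbert--Schmidt norm at most \(p\|[V,\chi]\|_2\). It is traceless, so its pairing with the scalar part of \(H\) vanishes. By \eqref{eq:Abound}, the derivative equals
\[
 \ii p\Tr[V^p\chi H\chi]+O\bigl(p^2rD_n\eta\sqrt{\log n}\bigr).
\]
Complex conjugation gives the same formula for negative \(p\). Summing the Fourier series of \(\Phi\), we obtain
\begin{align*}
 \frac{d}{d\theta}\Tr[\chi^2\Phi(V)]
 &=\Tr[(g(V)-\bar g)\chi H\chi]+O\bigl(rD_n\eta\sqrt{\log n}\bigr)\\
 &\le r\Tr[\chi^2(A_\theta-\sigma)_+]+\frac{\bar g}{2}\Tr\chi^2+CrD_n\eta\sqrt{\log n}.
\end{align*}
The inequality uses \(0\le g(V)\le I\), \(H\le H_+\), and \(\Tr\chi^2H=-\frac12\Tr\chi^2\). Integrate over \(\theta\) and compare with \eqref{eq:endpoint}. The terms \(\pi\bar g\Tr\chi^2\) cancel, and division by \(2\pi r\) gives the claim.
\end{proof}

\subsection{Integration over loop radii}
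\begin{proposition}[Lower bound on the depletion profile]
\label{prop:lower}
Uniformly over orthonormal bases \(\mathcal B\) of \(\mathcal K_n\) and over \(1\le T\le n\),
\[
 \Delta_{\mathcal B}(T)\ge\frac m4\log T-o(\log n).
\]
\end{proposition}

\begin{proof}
The claim is immediate if \eqref{eq:standing} fails. Otherwise, integrate Lemma~\ref{lem:winding} over \(\sigma_0\le\sigma\le\sqrt T/\log n\). The error integrates to \(O(D_n)\). On the left, use
\[
 \int_0^\infty(A-\sigma)_+\,d\sigma=\tfrac12A_+^2,\qquad A_\theta=A_0\cos\theta+A_{\pi/2}\sin\theta.
\]
Since \(A_{\theta+\pi}=-A_\theta\), the left side is at most \(\frac18\Tr[\chi^2(A_0^2+A_{\pi/2}^2)]\). Hence
\[
 \Tr[\chi^2(A_0^2+A_{\pi/2}^2)]\ge\bar g\,\Tr[\chi^2Z]\log T-CD_n\log\log n.
\]
By \eqref{eq:chibound} and a Riemann sum over occupation numbers,
\[
 \frac{\Tr[\chi^2Z]}{D_n}=\mathbb E\bigl[x_1^{2\ell}(x_1-x_b)\bigr]+o(1)=\frac{2\ell}{(2\ell+d)D_{2\ell}}+o(1),
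\]
where \(x\) is uniform on the probability simplex. The matrices \(E(0)/\sqrt2\) and \(E(\pi/2)/\sqrt2\), for \(b=2,\dots,d\), are orthonormal. Summing over \(b\) and using \eqref{eq:variance} therefore gives
\[
 \frac1{D_n}\sum_{w\in\mathcal G}\bra{e_1}\rho_w\ket{e_1}^{2\ell}\bigl(m+2\delta(w)\bigr)
 \ge\frac{2\ell\,m\bar g}{(2\ell+d)D_{2\ell}}\log T-o(\log n),
\]
uniformly in the frame. Now average over the frame. The Haar mean of \((\ket{e_1}\bra{e_1})^{\otimes2\ell}\) is a projector divided by \(D_{2\ell}\), so each weight on the left has mean at most \(1/D_{2\ell}\). Thus
\[
 m+2\Delta_{\mathcal B}(T)\ge\frac{2\ell}{2\ell+d}\,m\bar g\log T-o(\log n).
\]
We may take \(\ell\) arbitrarily large and \(\bar g\) arbitrarily close to \(1/2\).
\end{proof}

\section{Localization Tools on Integer Lattices}
\label{sec:lattice}
Occupation numbers identify \(\mathcal K_n\) with the functions on the lattice points of a simplex. This section constructs bases on convex subsets of \(\mathbb Z^m\), for arbitrary \(m\ge1\), that are localized in both position and frequency.

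\subsection{Packets and admissible scales}
On \(\ell^2(\mathbb Z^m)\), let \((\mathsf K_aw)(k)=k_aw(k)\) and \((\mathsf S_aw)(k)=w(k+e_a)\). A \emph{packet} is a finitely supported unit vector \(w\) together with a center \(x\in\mathbb R^m\) and a frequency \(\zeta\in\mathbb C^m\), where \(|\zeta_a|=1\). Its cost at scale \(M\) is
\begin{equation}
 c_M(w):=\sum_{a=1}^m\left[\frac2{M^2}\|(\mathsf K_a-x_a)w\|^2+\frac{M^2}8\|(\mathsf S_a-\zeta_a)w\|^2\right].
 \label{eq:cost}
\end{equation}
The characters \(k\mapsto\gamma^k\) with \(\gamma_a^q=1\) act on packets by \((w,x,\zeta)\mapsto(\gamma^kw,x,\gamma\zeta)\), and this action preserves cost. An orthonormal basis of packets is \emph{\(q\)-symmetric} if the characters permute it freely.

Fix \(0<\eps<1\) and integers \(q\ge1\), \(t\ge0\). Integers \(1=r_0<\dots<r_t<r_{t+1}=M\) are \emph{admissible} if each divides the next, \(2qr_t\) divides \(M\), and \(r_t\log M\le M\). Constants in this section depend only on \(m,q,t,\eps\).

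An \emph{\(M\)-block} is a set \(\{bM+1,\dots,bM+M\}\) with \(b\in\mathbb Z\), and an \emph{\(M\)-cube} is a product of blocks. A \emph{label} is a pair \(\lambda=(j,l)\in\mathbb Z\times\mathbb Z_M\), with center \(jM\) and frequency \(\zeta=e^{2\pi\ii l/M}\). For \(0\le h\le t\), let \(\mathcal Z_h\) be the set of labels with both entries divisible by \(r_h\). Put \(\mathcal Z_{t+1}:=\emptyset\).

\subsection{Intervals}
For a union \(\mathcal I\) of consecutive blocks, let \(\mathcal L(\mathcal I)\) be the set of labels \((j,l)\) such that blocks \(j-1\) and \(j\) both lie in \(\mathcal I\).

\begin{lemma}[Packet basis of an interval]
\label{lem:interval}
Fix admissible scales. For each union \(\mathcal I\) of \(1\le B\le M\) consecutive blocks, \(\ell^2(\mathcal I)\) has a \(q\)-symmetric basis consisting of \(M\) edge packets and packets \(w_\lambda^{\mathcal I}\), \(\lambda\in\mathcal L(\mathcal I)\). The edge packets have total cost at most \(CM^2\). The packet \(w_\lambda^{\mathcal I}\) has the center and frequency of \(\lambda\), and
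\begin{align}
 \sum_{\lambda\in\mathcal L(\mathcal I)\setminus\mathcal Z_h}c_M(w_\lambda^{\mathcal I})
 &\le\frac{1+\eps}2|\mathcal I|\log r_h+CM^2\qquad(1\le h\le t+1),
 \label{eq:intervalcost}\\
 \sum_{\lambda\in\mathcal L(\mathcal I)\cap\mathcal L(\mathcal I')}\|w_\lambda^{\mathcal I}-w_\lambda^{\mathcal I'}\|^2&\le CM
 \label{eq:stability}
\end{align}
for any two such intervals \(\mathcal I,\mathcal I'\).
\end{lemma}

\begin{proof}
Number the blocks of \(\mathcal I\) by \(0,\dots,B-1\). The signs \((-1)^j\) and the cells used below always refer to the original numbering. Write \(k=(b+\tau)M\) with \(b\in\mathbb Z\) and \(\tau\in\{1/M,\dots,1\}\), and put \(\kappa:=|1-2\tau|\). To a family of kernels \(Q_\tau(b,j)\) associate the operator
\[
 (\Op(Q)e_\lambda)(k):=(-1)^jM^{-1/2}\zeta^{k-M/2}Q_\tau(b,j).
\]
It satisfies \(\|\Op(Q)\|_2^2=\sum_\tau\|Q_\tau\|_2^2\), and it is an isometry if every \(Q_\tau\) is.

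\emph{Step 1: a preliminary basis.}
Write \(1-\tau+\tau e^{\ii\omega}=fe^{\ii\varphi}\) with \(f\ge0\). Let \(U_\tau\) be the isometric polar factor of the \(B\times(B-1)\) matrix
\[
 e_j\longmapsto\tau e_{j-1}+(1-\tau)e_j,\qquad1\le j<B.
\]
The right singular vectors of this matrix are \((\sin j\omega_p)_j\), where \(\omega_p=\pi p/B\) and \(1\le p<B\). The singular values are \(f(\tau,\omega_p)>0\). Consequently,
\begin{equation}
 U_\tau:(\sin j\omega_p)_j\longmapsto\bigl(\sin(b\omega_p+\varphi(\tau,\omega_p))\bigr)_b.
 \label{eq:sine}
\end{equation}
Put \(W:=\Op(U)\). Its columns are orthonormal.

The complement of the range of \(U_\tau\) is spanned by a unit geometric sequence \(v_\tau\) with ratio \(-(1-\kappa)/(1+\kappa)\). It starts with a positive entry at the left end if \(\tau\le1/2\), and at the right end otherwise. The edge packets are the functions \((2/M)^{1/2}\zeta^kv_\tau(b)\), with \(\zeta^{M/2}=1\), restricted to one of these two ranges of \(\tau\). They have frequency \(\zeta\), are centered at the corresponding end of \(\mathcal I\), and complete the basis.

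On each range, both \(\|\partial_\tau v_\tau\|\) and the root mean square distance of \(v_\tau\) from its starting end are \(O(\min\{B,1/\kappa\})\). The squares of these bounds sum over \(\tau\) to \(O(MB)\). Each endpoint of a range adds \(M^2/8\) to the total cost. This proves the assertion about edge packets.

\emph{Step 2: comparison with the whole line.}
Define the residual operator
\[
 \mathcal Ae_\lambda:=\Bigl(\tfrac{\sqrt2}M(\mathsf K-jM)We_\lambda,\ \tfrac M{\sqrt8}(1-\zeta\mathsf S^{-1})We_\lambda\Bigr),
\]
so that \(\|\mathcal Ae_\lambda\|^2\) is the cost of \(We_\lambda\). Its two components have kernels
\[
 \sqrt2\,(b-j+\tau)U_\tau(b,j),\qquad\tfrac M{\sqrt8}(U_\tau-U_{\tau-1/M})(b,j).
\]
There are no extra terms at block boundaries, because \(U_0e_j=e_j\) and \(U_1e_j=e_{j-1}\).

Let \(u_\tau(s):=\int_0^{2\pi}e^{\ii(s\omega+\varphi)}\,d\omega/(2\pi)\). On all labels and all \(b\in\mathbb Z\), define the isometry \(W_0:=\Op(u_\tau(b-j))\). Define \(\mathcal A_0\) by the two kernels
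\[
 \sqrt2\,(b-j)u_\tau(b-j),\qquad\tfrac M{\sqrt8}(u_\tau-u_{\tau-1/M})(b-j)
\]
when \(\kappa\ge4/B\), and by zero otherwise. We claim that, on \(\ell^2(\mathcal L(\mathcal I))\),
\begin{equation}
 \|\mathcal A-\mathcal A_0\|_2^2\le CM^2,\qquad\|W-W_0\|_2^2\le CM.
 \label{eq:compare}
\end{equation}

Put \(\beta:=(\omega-\pi)/2\) and \(\varrho:=(\kappa^2+\beta^2)^{1/2}\). Then \(f^2=\kappa^2+(1-\kappa^2)\sin^2\beta\) is comparable to \(\varrho^2\). Derivatives of \(e^{\ii\varphi}\) of order \(p\le3\) are therefore \(O(\varrho^{-p})\).

Suppose first that \(\kappa\ge4/B\). Since \(B\le M\), the value of \(\kappa\) changes by at most half on \([\tau-1/M,\tau]\). Let \(v(s)\) be either \(su_\tau(s)\) or \(M(u_\tau-u_{\tau-1/M})(s)\). Parseval's identity gives \(\sum_s(1+\kappa|s|)^4|v(s)|^2\le C/\kappa\). With \(\sum_s|u_\tau(s)|^2=1\) and the Cauchy--Schwarz inequality, this implies
\begin{equation}
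 \sum_s|s|(1+\kappa|s|)^3|v(s)|^2\le C\kappa^{-2},\qquad
 \sum_s|s|(1+\kappa|s|)^3|u_\tau(s)|^2\le C\kappa^{-1/2}.
 \label{eq:tails}
\end{equation}
Poisson summation in \eqref{eq:sine} yields
\[
 U_\tau(b,j)=\sum_{y\in\mathbb Z}\bigl[u_\tau(b-j+2yB)-u_\tau(b+j+2yB)\bigr],\qquad0\le b<B.
\]
Thus \(U_\tau\) differs from the convolution kernel by the terms of this series other than \(u_\tau(b-j)\), and by the part of \(u_\tau(b-j)\) with \(b\notin[0,B)\). In each of these terms, the argument \(s\) satisfies \(|s|\ge|b-j|\), and each value \(s\) occurs for at most \(|s|\) pairs \((b,j)\). The terms with index \(y\) also have \(|s|\ge2(|y|-1)B\). By \eqref{eq:tails}, their Hilbert--Schmidt norms carry the summable factor \((1+|y|)^{-3/2}\). This value of \(\tau\) therefore contributes \(O(\kappa^{-2}+B)\) and \(O(\kappa^{-1/2})\) to the two squared norms in \eqref{eq:compare}. The term \(B\) accounts for \(\sqrt2\,\tau U_\tau\). The sums over \(\tau\) are \(O(MB)\) and \(O(M)\).

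There are \(O(M/B)\) remaining values of \(\tau\), and each contributes at most \(4B\) to \(\|W-W_0\|_2^2\). Equation \eqref{eq:sine} gives
\[
 \|\partial_\tau U_\tau\|_2^2\le C\sum_p(\pi-\omega_p)^{-2}\le CB^2,
\]
which bounds the second kernel of \(\mathcal A\). The first kernel also has squared norm \(O(B^2)\). This is trivial if \(B<4\). Otherwise, compare with a real \(\tau'\) satisfying \(|1-2\tau'|=4/B\). The preceding paragraph gives the bound at \(\tau'\), while \(\|U_\tau-U_{\tau'}\|_2\le C\) and \(|b-j|\le B\). This proves \eqref{eq:compare}.

\emph{Step 3: the leading constant.}
For a function \(z\) on labels, put \(\widehat z(\tau,\omega):=\sum_{j,l}z(j,l)e^{-2\ii j\beta+2\pi\ii l(\tau-1/2)}\). Let \(\langle\cdot\rangle\) denote the average \(M^{-1}\sum_\tau\int d\omega/(2\pi)\). Then \(\|\mathcal A_0z\|^2=\langle a|\widehat z|^2\rangle\), where \(a=0\) for \(\kappa<4/B\), and otherwise
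\[
 a=2|\partial_\omega\varphi|^2+\frac{M^2}8\bigl|e^{\ii\varphi(\tau,\omega)}-e^{\ii\varphi(\tau-1/M,\omega)}\bigr|^2.
\]
Direct differentiation gives \(\partial_\omega\varphi=\frac12-(1-2\tau)/(2f^2)\) and \(\partial_\tau\varphi=\sin\omega/f^2\). Since \(f^2=\varrho^2(1+O(\varrho^2))\), we obtain
\begin{equation}
 a\le\frac1{2\varrho^2}+\frac C\varrho+\frac C{M\varrho^3},\qquad
 \int a\,\frac{d\omega}{2\pi}\le\frac1{2\kappa}+C\log\frac2\kappa+\frac C{M\kappa^2}.
 \label{eq:symbol}
\end{equation}
The values of \(\kappa\) are multiples of \(2/M\), each taken at most twice. Hence
\[
 \|\mathcal A_0e_\lambda\|^2=\langle a\rangle\le\tfrac12\log M+C.
\]

For \(1\le h\le t\), an \emph{\(h\)-cell} is a set of labels \(\lambda+\{0,\dots,r_h-1\}^2\) with corner \(\lambda\in\mathcal Z_h\). Its normalized indicator \(z\) satisfies \(|\widehat z|^2\ge r_h^2(1-Cr_h^2\varrho^2)\). The squared Hilbert--Schmidt norm of \(\mathcal A_0\) on the mean-zero functions of the cell is thus
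\begin{equation}
 \bigl\langle a(r_h^2-|\widehat z|^2)\bigr\rangle
 \le r_h^2\bigl\langle a\min\{1,Cr_h^2\varrho^2\}\bigr\rangle
 \le r_h^2\bigl(\tfrac12\log r_h+C\bigr).
 \label{eq:cell}
\end{equation}
In the last step we used \eqref{eq:symbol} for \(\kappa\ge1/r_h\). For smaller \(\kappa\) we used \(a\le C\varrho^{-2}\) and \(\int\min\{\varrho^{-2},r_h^2\}\,d\beta\le Cr_h\).

\emph{Step 4: moving the long tails to a few packets.}
For each \(h\)-cell contained in \(\mathcal L(\mathcal I)\), take the Householder reflection exchanging the basis vector at its corner with the normalized indicator of its intersection with \(\mathcal Z_{h-1}\). Let \(H_h\) be the product of these reflections, and define
\[
 H:=H_1\cdots H_t,\qquad w_\lambda^{\mathcal I}:=WHe_\lambda.
\]
By induction, \(H_1\cdots H_h\) maps the corner vector of such a cell to the normalized indicator of the whole cell. For \(\lambda\notin\mathcal Z_h\), we have \(He_\lambda=H_1\cdots H_he_\lambda\). These vectors are therefore orthonormal and orthogonal to those indicators. At most \(2r_hM\) labels of \(\mathcal L(\mathcal I)\) lie outside the complete cells, and \(r_h\log M\le M\). Step 3 now gives
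\[
 \sum_{\lambda\in\mathcal L(\mathcal I)\setminus\mathcal Z_h}\|\mathcal A_0He_\lambda\|^2\le\tfrac12|\mathcal I|\log r_h+CM^2.
\]
For \(h=t+1\), the same inequality follows from the bound on \(\langle a\rangle\).

The residual of \(w_\lambda^{\mathcal I}\), taken with respect to its own center and frequency, is
\[
 \mathcal AHe_\lambda+\Bigl(\sqrt2\,W[j,H]e_\lambda,\ \tfrac1{\sqrt8}\mathsf S^{-1}W[M\zeta,H]e_\lambda\Bigr),
\]
where \(j\) and \(\zeta\) act by multiplication on labels. Both \(j\) and \(M\zeta\) vary by \(O(r_h)\) on an \(h\)-cell. There are at most \(M^2/r_h^2\) complete cells, and each reflection is a rank-one perturbation of the identity. The commutators with each \(H_h\), and hence with \(H\), have Hilbert--Schmidt norm \(O(M)\). Combining this with \eqref{eq:compare} and \((x+y)^2\le(1+\eps)x^2+Cy^2\) proves \eqref{eq:intervalcost}.

Define \(H_h^0\) and \(H^0\) in the same way, using all cells of \(\mathbb Z\times\mathbb Z_M\). On \(\ell^2(\mathcal L(\mathcal I))\), the operator \(H_h-H_h^0\) has rank at most \(2M\). Telescoping and \eqref{eq:compare} give \(\|WH-W_0H^0\|_2^2\le CM\) on this space. Since \(W_0H^0\) does not depend on \(\mathcal I\), \eqref{eq:stability} follows.

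Finally, multiplication by \(\gamma^k\), with \(\gamma^q=1\), shifts \(l\) by a multiple of \(M/q\). This shift commutes with \(H\). The edge packets are also permuted freely, so the basis is \(q\)-symmetric.
\end{proof}

\subsection{Convex sets}
\begin{lemma}[Union of interior cubes]
\label{lem:cubes}
Fix admissible scales, and let \(M\le L\le M^2\). Let \(\Lambda\) be the union of the \(M\)-cubes contained in a convex set \(\mathcal C\subset\mathbb R^m\) of sup-norm diameter at most \(L\). Then \(\ell^2(\Lambda)\) has a \(q\)-symmetric basis with
\[
 \sum_w\min\{c_M(w),r_h^2\}\le(1+\eps)\frac m2|\Lambda|\log r_h+CL^{m-1}M^2,\qquad1\le h\le t+1.
\]
\end{lemma}

\begin{proof}
For \(m=1\), use Lemma~\ref{lem:interval} and \(|\mathcal L(\mathcal I)\cap\mathcal Z_h|\le2M^2/r_h^2\). We proceed by induction, writing \(k=(k_1,y)\).

The section \(\mathcal I(y)\) of \(\Lambda\) is a union of consecutive blocks. It is constant on each \(M\)-cube of \(y\), and it is nonempty for \(O(L^{m-1})\) values of \(y\). For \(\lambda=(j,l)\), the set \(\Lambda_j:=\{y:\lambda\in\mathcal L(\mathcal I(y))\}\) is the union of the cubes contained in the convex set
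\[
 \{y:[(j-1)M+1,(j+1)M]\times\{y\}\subset\mathcal C\}.
\]
Choose a basis \(\{z\}\) of \(\ell^2(\Lambda_j)\) by induction, depending only on \(j\), and form the packets
\[
 w(k_1,y):=w_\lambda^{\mathcal I(y)}(k_1)\,z(y).
\]
On each cube of \(y\), add the products of the edge packets with the discrete Fourier basis of that cube. Together these packets form a \(q\)-symmetric basis. There are \(O(L^{m-1}M)\) edge products, each with cost \(O(M)\) in the directions \(a\ge2\). Including the first direction, their total cost is \(O(L^{m-1}M^2)\).

For the other packets, the cost in the first direction is \(\sum_y|z(y)|^2c_M(w_\lambda^{\mathcal I(y)})\). Since \(\sum_z|z(y)|^2=1\), its sum over \(z\) and \(\lambda\notin\mathcal Z_h\) is at most \(\frac{1+\eps}2|\Lambda|\log r_h+CL^{m-1}M^2\). Only \(O(L^{m-1}M^2/r_h^2)\) packets have \(\lambda\in\mathcal Z_h\).

For \(a\ge2\), the position term of \(w\) equals that of \(z\), and
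\[
 \|(\mathsf S_a-\zeta_a)w\|^2\le(1+\eps)\|(\mathsf S_a-\zeta_a)z\|^2
 +C\sum_{y,\,y+e_a\in\Lambda_j}|z(y+e_a)|^2\bigl\|w_\lambda^{\mathcal I(y+e_a)}-w_\lambda^{\mathcal I(y)}\bigr\|^2.
\]
Only the \(O(L^{m-1}/M)\) pairs crossing a cube boundary contribute to the last term. By \eqref{eq:stability}, its sum over \(z\) and \(\lambda\) is \(O(L^{m-1})\). Finally, apply the induction hypothesis to each of the \(O(L)\) labels that occur, and use \(\sum_\lambda|\Lambda_j|\le|\Lambda|\). Subadditivity of \(\min\{\cdot,r_h^2\}\) gives the claim after decreasing \(\eps\).
\end{proof}

The space between these cubes and the boundary must still be filled. A dyadic subdivision would have order \(\log M\) generations and would affect the leading constant. Lemma~\ref{lem:cubes} allows the scales to decrease much faster.

\begin{lemma}[Filling up to the boundary]
\label{lem:convex}
Fix admissible scales with \(M\) sufficiently large and with \(r_t\ge M^{2/3}\) a power of two. Let \(\mathcal C\subset\mathbb R^m\) be convex, with diameter at most \(M^2\). There is a set \(\Lambda\subset\mathcal C\cap\mathbb Z^m\), omitting \(O(M^{2m-2})\) points, such that \(\ell^2(\Lambda)\) has a \(q\)-symmetric basis with
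\[
 \sum_w\min\{c_M(w),r_h^2\}\le(1+\eps)\frac m2|\Lambda|\log r_h+CM^{2m}\log\log M,\qquad1\le h\le t+1.
\]
\end{lemma}

\begin{proof}
First apply Lemma~\ref{lem:cubes} with \(L=M^2\). Put \(M_0:=M\). While \(M_i>(4q)^3\), let \(M_{i+1}\) be the least number of the form \(2^{p+1}q\), \(p\ge0\), that is at least \(M_i^{2/3}\). Then \(M_{i+1}\) divides \(M_i\) and \(M_{i+1}<2M_i^{2/3}\). There are thus \(O(\log\log M)\) stages.

By convexity, \(O((M^2/M_i)^{m-1})\) of the \(M_i\)-cubes meet \(\mathcal C\) without being contained in it. Intersect \(\mathcal C\) with the convex hull of each such cube, and apply Lemma~\ref{lem:cubes} with \(L=M_i\), scale \(M_{i+1}\), and \(t=0\). Since \(\|(\mathsf S_a-\zeta_a)w\|\le2\) for every packet, the packets in one cube satisfy
\[
 \sum_{w,a}\|(\mathsf S_a-\zeta_a)w\|^2
 \le\frac C{M_{i+1}^2}\sum_w\min\{c_{M_{i+1}}(w),M_{i+1}^2\}\le CM_i^{m-1}.
\]
The frequency terms of \(c_M\) therefore sum to \(O(M^{2m})\) at each stage. Center each new packet at the center of its cube. Its position term is then \(O(1)\), and there are \(O(M^{2m})\) packets in all. The points left uncovered lie in \(O(M^{2m-2})\) cubes of bounded size.
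\end{proof}

\section{Optimization over All Projective Measurements}
\label{sec:global}
Let \(\Omega_n:=\{k\in\mathbb Z_{\ge0}^d:\sum_ik_i=n\}\). We identify \(\mathcal K_n\) with \(\ell^2(\Omega_n)\) through the occupation-number basis.

\subsection{Two upper bounds on depletion}
\begin{lemma}[Depletion in occupation coordinates]
\label{lem:occupation}
For a unit vector \(w\in\ell^2(\Omega_n)\), a probability vector \(p\), and real numbers \(\theta_i\),
\begin{align*}
 \delta(w)\le{}&\sum_{k\in\Omega_n}|w(k)|^2\sum_i\bigl(\sqrt{k_i}-\sqrt{np_i}\bigr)^2\\
 &+\sum_{i<j}\sum_{k\in\Omega_{n-1}}\sqrt{p_ip_j(k_i+1)(k_j+1)}\,
 \bigl|e^{-\ii\theta_i}w(k+e_i)-e^{-\ii\theta_j}w(k+e_j)\bigr|^2.
\end{align*}
\end{lemma}

\begin{proof}
Let \(\psi_i:=\sqrt{p_i}e^{\ii\theta_i}\). For \(k\in\Omega_{n-1}\), put \(\alpha_i:=\sqrt{p_i(k_i+1)}\) and \(z_i:=e^{-\ii\theta_i}w(k+e_i)\). Then
\[
 n\bra\psi\rho_w\ket\psi=\sum_k\Bigl|\sum_i\alpha_iz_i\Bigr|^2
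 =\sum_k\Bigl[\sum_{i,j}\alpha_i\alpha_j|z_i|^2-\sum_{i<j}\alpha_i\alpha_j|z_i-z_j|^2\Bigr].
\]
In the first term, the coefficient of \(|w(k')|^2\), for \(k'\in\Omega_n\), is at least \(s^2\), where \(s:=\sum_i\sqrt{p_ik_i'}\). The claim follows from \(n-s^2\le2n-2\sqrt n\,s=\sum_i(\sqrt{k_i'}-\sqrt{np_i})^2\).
\end{proof}

The next bound has a poor constant. It is needed only where some occupation number is small.

\begin{lemma}[Sequential basis of a subspace]
\label{lem:sequential}
The range of a projector \(P\) of rank \(f\ge1\) on \(\mathcal K_n\) has an orthonormal basis with
\[
 \sum_w\delta(w)\le2(1+\log f)\Bigl[mf+\frac1{n+d}\sum_a\|(I-P)\widehat E_aP\|_2^2\Bigr].
\]
\end{lemma}

\begin{proof}
Embed \(\mathcal K_n\) isometrically in \(L^2\) of the unit sphere by \(w\mapsto\sqrt{D_n}\langle\phi^{\otimes n}|w\rangle\). Let \(\xi_a\) be multiplication by \(\bra\phi E_a\ket\phi\), so that \(\sum_a\xi_a^2=1\). By \eqref{eq:posterior}, the compression of \(\xi_a\) to \(\mathcal K_n\) is \((\Tr E_a+\widehat E_a)/(n+d)\). The squares of these compressions sum to \((n+1)/(n+d)\). Hence
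\[
 \mathcal E(P):=\sum_a\|(1-P)\xi_aP\|_2^2,
\]
computed in \(L^2\), equals the bracket in the statement divided by \(n+d\).

Let \(P(\psi,\phi)\) be the integral kernel of \(P\). Draw \(\phi\) with density \(P(\phi,\phi)/f\), and set \(w:=P(\cdot,\phi)/\sqrt{P(\phi,\phi)}\). Then \(\mathbb E\ket w\bra w=P/f\). For \(v(w):=\sum_a\Var_w\xi_a\), we have
\[
 \mathbb E\,v(w)\le\frac1f\sum_a\iint|P(\psi,\phi)|^2|\xi_a(\psi)-\xi_a(\phi)|^2\,d\psi\,d\phi=\frac{2\mathcal E(P)}f.
\]
Moreover,
\[
 \mathcal E(P-\ket w\bra w)=\mathcal E(P)+v(w)-2\sum_a\|(1-P)\xi_aw\|^2
\]
has expectation at most \(\mathcal E(P)\). Repeating the selection gives a random orthonormal basis with \(\mathbb E\sum_wv(w)\le2\mathcal E(P)\sum_{i=1}^f1/i\). Finally,
\(v(w)=1-\Tr\mu_w^2\ge1-\|\mu_w\|\ge\delta(w)/(n+d)\).
\end{proof}

\subsection{The optimal depletion profile}
\begin{theorem}[Simultaneous optimality at all truncation levels]
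\label{thm:profile}
For every \(d\ge2\), there are numbers \(\eps_n\to0\) and orthonormal bases \(\mathcal B_n\) of \(\mathcal K_n\) such that, for all \(n\ge2\), all orthonormal bases \(\mathcal B\), and all \(1\le T\le n\),
\[
 \Delta_{\mathcal B_n}(T)-\eps_n\log n\le\frac{d-1}4\log T\le\Delta_{\mathcal B}(T)+\eps_n\log n.
\]
\end{theorem}

\begin{proof}
The second inequality is Proposition~\ref{prop:lower}. For the first, fix an integer \(t\ge\max\{3,d\}\) and put \(\eps:=t^{-2}\). In this proof \(C\) depends only on \(d\), whereas \(O(\cdot)\) and \(o(\cdot)\) may also depend on \(t\). We take \(n\) large.

\emph{The boundary layer.}
Let \(P\) project onto the occupation vectors with \(\min_ik_i<\eps n\). Its rank is at most \(C\eps n^m\). A transition \(k\mapsto k+e_i-e_j\) leaves this layer only if \(k_i<\eps n\le k_i+1\). There are at most \(Cn^{m-1}\) such transitions, each with squared amplitude \((k_i+1)k_j\le2\eps n^2\). Lemma~\ref{lem:sequential} gives a basis of the layer with total depletion at most \(C\eps D_n\log n\).

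\emph{Local coordinates in the interior.}
Partition the probability vectors with \(\min_ip_i\ge\eps\) into finitely many convex sets, on each of which every coordinate varies by a factor of at most \(1+\eps\). Fix one such set \(\Sigma\) and a point \(p^*\in\Sigma\). On \(\mathcal V:=\{z\in\mathbb R^d:\sum_iz_i=0\}\), use the norm
\[
 |z|_*^2:=\sum_iz_i^2/p_i^*.
\]
The squared dual norm of a linear functional \(\theta\) is \(\sum_{i<j}p_i^*p_j^*\theta(e_i-e_j)^2\).

Approximate an isometry \(\mathcal V\to\mathbb R^m\) by a rational map and clear denominators. This gives a linear bijection \(\mathsf G\) and a number \(Q\), independent of \(n\), with
\[
 \Gamma:=\mathsf G(\mathcal V\cap\mathbb Z^d)\subset\mathbb Z^m,\qquad
 (1+\eps)^{-1}Q|z|_*\le|\mathsf Gz|\le(1+\eps)Q|z|_*.
\]
The number \(Q\) can be made arbitrarily large. Put \(v_{ij}:=\mathsf G(e_i-e_j)\). For large \(Q\) and all \(\vartheta\in[-\pi,\pi]^m\),
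\begin{equation}
 \sum_{i<j}p_i^*p_j^*|e^{\ii\vartheta\cdot v_{ij}}-1|^2
 \le\min\{2,(1+\eps)^2Q^2|\vartheta|^2\}
 \le(1+\eps)^3Q^2\sum_a|e^{\ii\vartheta_a}-1|^2.
 \label{eq:roots}
\end{equation}
Let \(q\) be the index of \(\Gamma\) in \(\mathbb Z^m\). Let \(r\) be the largest power of two not exceeding \(n^{1/(2t+2)}\), and set \(r_h:=r^h\) for \(h\le t\). Let \(M\) be the least multiple of \(2qr_t\) that is at least \(Q\sqrt{8n}\). These scales satisfy the hypotheses of Lemma~\ref{lem:convex}, and \(M^2\sim8nQ^2\).

Fix representatives \(\xi\) of the \(q\) cosets of \(\Gamma\), and define
\[
 \iota_\xi(k):=\mathsf G(k-ne_d)+\xi,\qquad\mathcal C:=\bigcap_\xi\iota_\xi(n\Sigma).
\]
For large \(Q\), the convex set \(\mathcal C\) has diameter at most \(M^2\). Lemma~\ref{lem:convex} provides a set \(\Lambda\) and a packet basis. For each \(\xi\), the preimage of \(\Lambda\cap(\Gamma+\xi)\) under \(\iota_\xi\) lies in \(n\Sigma\cap\Omega_n\) and omits \(O(n^{m-1})\) of its points. In particular, \(|\Lambda|\le q\,|n\Sigma\cap\Omega_n|\).

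\emph{Restriction to one coset.}
The \(q\) characters of \(\mathbb Z^m/\Gamma\) permute the packet basis freely. Choose one packet \(w\) from each orbit. For fixed \(\xi\), the vectors
\[
 w_\xi:=\sqrt q\,\mathbf 1_{\Gamma+\xi}\,w=q^{-1/2}\sum_\gamma\gamma^{-\xi}\gamma^kw
\]
form an orthonormal basis of \(\ell^2(\Lambda\cap(\Gamma+\xi))\). Through \(\iota_\xi\), we regard them as vectors in \(\mathcal K_n\).

Apply Lemma~\ref{lem:occupation} to \(w_\xi\). Take \(np\) to be its mean occupation vector, so that \(p\in\Sigma\), and choose phases with \(e^{\ii(\theta_i-\theta_j)}=\zeta^{v_{ij}}\). On the support,
\[
 \sum_i\bigl(\sqrt{k_i}-\sqrt{np_i}\bigr)^2\le\frac{1+\eps}{4n}|k-np|_*^2.
\]
Since the mean minimizes the second moment, we get
\[
 \delta(w_\xi)\le(1+C\eps)\Bigl[\frac1{4nQ^2}\sum_a\|(\mathsf K_a-x_a)w_\xi\|^2
 +n\sum_{i<j}p_i^*p_j^*\|(\mathsf S^{v_{ij}}-\zeta^{v_{ij}})w_\xi\|^2\Bigr].
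\]
Every operator on the right preserves the cosets. Averaging over \(\xi\) therefore replaces \(w_\xi\) by \(w\). Equations \eqref{eq:cost} and \eqref{eq:roots}, with Parseval's identity, give
\[
 \frac1q\sum_\xi\delta(w_\xi)\le(1+C\eps)c_M(w).
\]
Choose \(\xi\) uniformly at random. The cost is constant on each orbit of size \(q\), and truncation is concave. Hence Lemma~\ref{lem:convex} yields
\[
 \mathbb E\sum_w\min\{\delta(w_\xi),r_h^2\}\le(1+C\eps)\frac m2\,|n\Sigma\cap\Omega_n|\log r_h+o(D_n\log n).
\]

\emph{Assembly.}
Do this for every \(\Sigma\) and add the basis of the boundary layer. Complete the system with the \(O(n^{m-1})\) unused occupation vectors, whose total depletion is \(O(D_n)\). Put \(T_h:=r^{2h}\) for \(h\le t\) and \(T_{t+1}:=n\). The resulting random basis satisfies
\[
 \mathbb E\Bigl[\Delta_{\mathcal B}(T_h)-\frac m4\log T_h\Bigr]\le C\eps\log n,\qquad1\le h\le t+1.
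\]
For some realization, the sum of these \(t+1\) differences is at most \(Ct^{-1}\log n\). By Proposition~\ref{prop:lower}, each difference is at least \(-o(\log n)\). Each is therefore at most \((C/t+o(1))\log n\). The profile is increasing, and \(\log(T_{h+1}/T_h)=(\log n)/(t+1)+O(1)\) for \(0\le h\le t\). The same bound thus holds for every \(1\le T\le n\), with a larger \(C\). Letting \(t\) grow sufficiently slowly with \(n\) completes the proof.
\end{proof}

\subsection{Bayes and minimax optimality}
\begin{theorem}[Sharp projective risks]
\label{thm:risks}
For every fixed \(d\ge2\), as \(n\to\infty\),
\[
 R_n^{\mathrm{proj}}\sim\frac{d-1}8\,\frac{\log^2n}n,\qquad
 1-\mathcal P_n^{\mathrm{proj}}\sim\frac{d-1}2\,\frac{\log n}n,\qquad
 1-F_n^{\mathrm{proj}}\sim\frac{d-1}4\,\frac{\log n}n.
\]
The bases \(\mathcal B_n\) of Theorem~\ref{thm:profile} attain all three asymptotic values.
\end{theorem}

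\begin{proof}
For an outcome \(w\), put \(y:=m+\delta(w)\) and \(x:=y/(n+d)\). By \eqref{eq:posterior}, \(x=1-\|\mu_w\|\le1-1/d\). Thus
\[
 1-F(\mathcal B)=\frac{m+\Delta_{\mathcal B}(n)}{n+d},
\]
and Theorem~\ref{thm:profile} gives the third formula.

Next, \(2x(1-x)\le1-\Tr\mu_w^2\le2x\). For \(s:=1/\log n\le1/d\), we have \(x(1-x)\ge(1-s)\min\{x,s\}\). Therefore
\[
 \frac{2(1-s)}{n+d}\,\Delta_{\mathcal B}(n/\log n)\le1-\mathcal P(\mathcal B)\le2\bigl(1-F(\mathcal B)\bigr),
\]
which gives the second formula.

For the entropy, use \(x\log(1/x)\le S(\mu_w)\le x\log(em/x)\) and
\[
 \int_0^a\min\{y,T\}\frac{dT}T=
 \begin{cases}y\log(ea/y),&y\le a,\\ a,&y\ge a.\end{cases}
\]
With \(a=n/(2d)\), this integral is at most \(y\log((n+d)/y)\). This is immediate for \(y\le a\). For \(a\le y\le(n+d)(1-1/d)\), it follows from concavity by checking the two endpoints. With \(a=n+d\), the integral plus \(y\log m\) is an upper bound for \((n+d)S(\mu_w)\). Averaging over the basis gives
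\begin{equation}
 \int_1^{n/(2d)}\Delta_{\mathcal B}(T)\frac{dT}T
 \le(n+d)R(\mathcal B)
 \le\int_1^n\Delta_{\mathcal B}(T)\frac{dT}T+C\bigl(\Delta_{\mathcal B}(n)+\log n\bigr).
 \label{eq:entropy}
\end{equation}
The first formula follows from Theorem~\ref{thm:profile} and \(\int_1^n\frac m4\log T\,dT/T=\frac m8\log^2n\).
\end{proof}

\begin{corollary}[Minimax risk with a randomized basis]
Over procedures that choose a projective measurement on \(\mathcal K_n\) at random and record the choice, the minimax relative-entropy risk equals \(R_n^{\mathrm{proj}}\).
\end{corollary}

\begin{proof}
The worst-case risk is at least the Haar average, and hence at least \(R_n^{\mathrm{proj}}\). Conversely, rotate an optimal basis and its predictive states by a Haar-random one-particle unitary. The risk at every true state then equals the Haar average.
\end{proof}

\begin{remark}[Equally informative outcomes lose a factor of two]
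Suppose that all vectors of \(\mathcal B\) have the same depletion. By Proposition~\ref{prop:lower}, this common value is at least \((m/4-o(1))\log n\). Equation \eqref{eq:entropy} then gives \(R(\mathcal B)\ge(2-o(1))R_n^{\mathrm{proj}}\). This applies to every basis generated from one vector by one-particle unitaries. For the optimal POVM, in contrast, all outcomes have the same predictive spectrum.
\end{remark}

\subsection{Spin matrices}
\begin{corollary}[Nearest commuting triple]
For the spin-\(j\) matrices \(J_1,J_2,J_3\), as \(j\to\infty\),
\[
 \min\sum_{a=1}^3\|J_a-Y_a\|_2^2\sim j^2\log j,
\]
where the minimum is over commuting Hermitian matrices \(Y_1,Y_2,Y_3\).
\end{corollary}

\begin{proof}
Take \(d=2\) and \(n=2j\). For a given common eigenbasis, the best \(Y_a\) is the diagonal part of \(J_a\). The mean spin of a basis vector \(w\) has length \(j-\delta(w)\), so this vector contributes
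\[
 \sum_a\Var_wJ_a=j+\delta(w)\bigl(n-\delta(w)\bigr).
\]
Here \(\delta\le n/2\). For \(s=1/\log n\le1/2\), we thus have \((1-s)n\min\{\delta,sn\}\le\delta(n-\delta)\le n\delta\). By Theorem~\ref{thm:profile}, the minimal sum is asymptotic to \(\frac14n^2\log n\).
\end{proof}

The basis quantumness of order one in \cite{RBZ} is the mean of \(2(1-\Tr\rho_w^2)=4\delta(w)(n-\delta(w))/n^2\). The same proof shows that its minimum in dimension \(N=n+1\) is asymptotic to \((\log N)/N\).

\section{Discussion}
Over all POVMs, the three losses in Theorem~\ref{thm:risks} are asymptotic to \(m\log n/n\), \(2m/n\), and \(m/n\) \cite{HDW}. Projectivity multiplies the first by \(\frac18\log n\) and the other two by \(\frac14\log n\), in every dimension. The difference between these factors comes from the depletion profile. Each logarithmic scale of \(T\) forces the same amount of mean depletion. An optimal basis assigns the contribution of a large scale to a few strongly depleted outcomes, where it costs less entropy.

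It is essential that the projectors preserve the symmetric subspace. A finite optimal POVM has a Naimark dilation, so a sufficiently large ancilla removes the penalty. For many distinguishable copies, the complement of the symmetric subspace can serve as that ancilla. The present constraint is also different from the restriction to product Haar measurements studied in \cite{WDH}.

The results are asymptotic at fixed \(d\). They do not identify the optimal basis for a given \(n\), the next term in the risk, or an efficient implementation. It also remains to determine how the penalty decreases when the number of rank-one outcomes is allowed to exceed \(D_n\) by a small fraction.

\end{document}
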